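# When Does Maximizing the Margin Help?

Claude

*Autonomous unpublished manuscript*

**Abstract**

AdaBoost is guaranteed about half of the largest achievable margin, and several boosting algorithms have been designed to obtain the other half. We ask how many training examples this can save. For every class of ±1-valued base hypotheses that is closed under negation, we show that the saving is at most polylogarithmic in the worst case over distributions with margin ρ. Apart from a degenerate case, any vote with a constant fraction of that margin reaches error ε from polylog(1/ρ, 1/ε) times the sample size of the best possible learner for the class. The proof rests on a new inequality: dividing the margin by K multiplies the number of points that votes can shatter by at most K², up to logarithms of the margin.

Both restrictions are needed. With confidence-rated hypotheses, margin maximization learns whenever ρ exceeds twice a critical margin of the class, whereas AdaBoost can require four times that margin. With decision stumps on a particular distribution in D dimensions, margin maximization needs a constant number of examples and AdaBoost needs order log D.

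## 1 Introduction

A boosting algorithm repeatedly calls a base learner on a reweighted training set and outputs a weighted vote of the hypotheses it receives. The margin of the vote is the smallest value, over the training examples, of the label times the normalized vote. Bounds on the generalization error improve as the margin grows [21].

If the largest achievable margin is ρ\*, then AdaBoost [8] approaches a margin of at least ρ\*/2, and it can stay below ρ\* forever [20]. Breiman's Arc-GV [5] reaches ρ\* in the limit. The Marginal AdaBoost algorithm of Rätsch and Warmuth [17] comes within any given accuracy of ρ\* in a bounded number of iterations. Later work reduced the number of iterations [18] and the size of the vote [10].

The purpose of these algorithms is better generalization. Rätsch and Warmuth expected a measurable advantage on well separated data, and they observed one in an experiment with few informative dimensions. Other experiments point the opposite way [5, 19].

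Existing theory does not decide the matter. For a base class of VC dimension d and data with margin ρ, about d/(ρ²ε) examples suffice for error ε. This is optimal for certain specially constructed classes [12], and the corresponding worst case of AdaBoost is also known [11]. For a given class, however, d/ρ² can be much too large. The relevant quantity is the γ-VC dimension V(γ) of Alon, Gonen, Hazan and Moran [1], studied further in [6]. It is the largest number of points that votes can label in every way with margin γ. Every learner needs about V(ρ)/ε examples, while the guarantee for AdaBoost involves V(cρ) for a constant c < 1.

A constant inside the argument of such a dimension is usually disregarded. Here it is the whole question, since margin maximization improves the margin only by a constant factor. The classical estimate V(cρ) = O(d/ρ²) leaves room for a factor of order 1/ρ² between V(cρ) and V(ρ).

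We prove that, for every binary class closed under negation and all 0 < θ ≤ γ ≤ 1,

$$V(\theta)\;\le\; C\,(\gamma/\theta)^2\,\ln^8(e/\theta)\;V(\gamma), \tag{1}$$

where C is an absolute constant. The case γ = 1 is the classical estimate, up to logarithms; see [14] for real-valued classes. To our knowledge, (1) is the first such comparison between two arbitrary margins. It implies that AdaBoost is nearly optimal for each binary base class separately, in the worst case over distributions with a given margin.

We also show that margin maximization has an unbounded advantage if the hypotheses are confidence-rated, or if a single distribution is considered. Earlier analyses of maximum margin classifiers on specific distributions include [13], for Gaussian features, and [9], which separates maximal from merely large margins for linear models and two-layer networks. Our lower bounds concern the iterates of AdaBoost itself and hold for every stopping time.

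Section 2 gives the definitions and the idea of the proof. In Section 3 we prove (1) (Theorem 5), derive the near-optimality of AdaBoost (Theorem 6), and treat confidence-rated hypotheses (Theorem 7). Section 4 contains the example with few informative dimensions (Theorem 8).

## 2 The Value of a Larger Margin

Throughout, H is a nonempty class of functions X → [−1, 1] that is closed under negation. It is *binary* if all values are ±1. A *vote* is a finite convex combination of members of H. Its margin on a sample S = ⟨(x₁,y₁),…,(x_N,y_N)⟩ is minᵢ yᵢf(xᵢ), and ρ\*(S) is the supremum of the margins of all votes. The error of f is P(yf(x) ≤ 0). The letters C and c denote positive absolute constants, which may change from line to line. We make the usual measurability assumptions, which hold for instance when X is countable.

Let 𝒫_ρ be the set of distributions whose samples, of any size, almost surely satisfy ρ\*(S) ≥ ρ. Let N\*(ρ,ε,δ) be the smallest sample size from which some learner reaches error at most ε, with probability at least 1−δ, for every P ∈ 𝒫_ρ. This learner may know H and ρ, may use unlimited computation, and need not output a vote. It is the benchmark against which we measure boosting.

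A finite subset of X is *γ-shattered* if each of its labelings has ρ\* ≥ γ. We let V(γ) be the supremum of the sizes of such sets. If x₁,…,x_n are γ-shattered, then sup_f Σᵢ aᵢf(xᵢ) ≥ γ‖a‖₁ for every a ∈ ℝⁿ. Hence the closure of the set of vectors (f(xᵢ))ᵢ, as f ranges over votes, contains the cube [−γ,γ]ⁿ.

AdaBoost starts from uniform weights dᵢ. In round t it receives a hypothesis h_t with edge γ_t = Σᵢ dᵢyᵢh_t(xᵢ) and gives it the coefficient α_t = artanh γ_t. It then multiplies dᵢ by exp(−α_t yᵢh_t(xᵢ)) and renormalizes. If γ_t = 1, it stops with a hypothesis of margin 1. The fraction of examples with margin at most θ is bounded by

$$\prod_t \exp\bigl(\tfrac12\ln(1-\gamma_t^2)+\theta\operatorname{artanh}\gamma_t\bigr)$$

(see [21, 22] and [17, Theorem 2]). Comparing power series gives γ artanh γ ≤ −ln(1−γ²). So if all edges are at least ρ and 0 ≤ θ < ρ/2, then

$$\text{AdaBoost has margin above }\theta\text{ after any }T>\frac{\ln N}{\rho(\rho/2-\theta)}\text{ rounds.} \tag{2}$$

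If all edges are at least ρ\*(S), Marginal AdaBoost comes within any prescribed accuracy of ρ\*(S) [17, Theorem 4].

The idea behind (1) is as follows. Suppose that n points are θ-shattered, and draw random labels for them. Some vote correlates with these labels at level θ. We replace this vote by a sparse random one, which keeps the correlation and has a short description. We then round the sparse vote to a net at the coarser scale γ.

If V(γ) is small, the net is small, so the rounded vote carries little information about the labels. The rounding error is short and also has a short description. Neither part can then account for the correlation.

The difficulty is that the sparse vote may be a very long vector, and a long vector can correlate with the labels while carrying little information. We therefore first apply a linear contraction that retains half of the correlation and makes the Gaussian width of the whole class small. After this step, sampling separately at each scale controls length and description at once.

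## 3 Detailed Analysis

### 3.1 Margins and sample size

Every distribution on a ρ-shattered set, with any labeling, belongs to 𝒫_ρ. The standard PAC lower bound [7] therefore gives

$$N^*(\rho,\varepsilon,\delta)\;\ge\; c\,\frac{V(\rho)+\ln(1/\delta)}{\varepsilon}\qquad\text{if }V(\rho)\ge2,\ \varepsilon\le\tfrac18,\ \delta\le\tfrac1{100}. \tag{3}$$

The next upper bound follows from the disambiguation method of Alon, Hanneke, Holzman and Moran [2]. We include the proof because the scale θ/2 matters in Section 3.4.

**Lemma 1.** *Let θ > 0, let ε, δ ∈ (0,1), and suppose that v = max{1, V(θ/2)} is finite. If N ≥ C(v ln²(e/ε) + ln(1/δ))/ε, then for every distribution, with probability at least 1−δ, every vote with margin at least θ has error at most ε.*

*Proof.* Fix 2N examples. Associate with a vote f the partial binary vector whose entry i is 1 if yᵢf(xᵢ) ≥ θ, is 0 if yᵢf(xᵢ) ≤ 0, and is undefined otherwise.

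Suppose these vectors show all binary patterns on an index set I. Half the difference of two votes with opposite patterns is again a vote. It follows that the points xᵢ, i ∈ I, are distinct and θ/2-shattered. Thus |I| ≤ v.

For a family 𝒢 of partial vectors, let s(𝒢) count the index sets on which it shows all patterns. Let 𝒢_{i,b} be the subfamily with entry b at position i. Then s(𝒢) ≥ s(𝒢_{i,0}) + s(𝒢_{i,1}), because a set counted by both subfamilies can be enlarged by i.

To complete a given partial vector, start with the full family and scan the positions in order. At position i, guess the value b that maximizes s(𝒢_{i,b}), breaking ties by a fixed rule. If the vector has entry 1−b there, correct the guess and replace 𝒢 by 𝒢_{i,1−b}. Each correction at least halves s, so there are at most v log₂(2eN/v) corrections. Their positions determine the completion. The number M of completions thus satisfies ln M ≤ Cv ln²(eN/v).

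By the double sample argument, the failure probability is at most twice the probability that some vote has margin at least θ on one sample and makes at least εN/2 errors on a second one. Swap the i-th examples of the two samples independently at random, for each i. A fixed completion has only ones on the first sample and at least εN/2 zeros on the second with probability at most 2^{−εN/2}. The failure probability is therefore at most 2M·2^{−εN/2} ≤ δ. □

### 3.2 Contracting and sampling a convex hull

For a class G of real functions, fat_G(t) is the supremum of all n for which there are points xᵢ and levels bᵢ with the following property: for every σ ∈ {±1}ⁿ, some f ∈ G has σᵢ(f(xᵢ) − bᵢ) ≥ t for all i. Taking half differences as above shows that

$$\mathrm{fat}_{\operatorname{conv}H}(t)\le V(t). \tag{4}$$

**Theorem 2 (Mendelson and Vershynin [15]).** *There are absolute constants C₀ ≥ 1 ≥ c₀ > 0 with the following property. Let G be a class of functions bounded by 1, let μ be a probability measure, and let 0 < t < 1. Then any subset of G with pairwise L₂(μ) distances greater than t has at most $(2/t)^{C_0\,\mathrm{fat}_G(c_0t)}$ elements.*

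Let g be a standard Gaussian vector in ℝⁿ, and let w(G) = E sup_{z∈G}⟨g,z⟩ be the Gaussian width of G ⊂ ℝⁿ. Norms and balls are Euclidean. We use two standard facts [16].

The first is Sudakov's inequality. If Z ⊂ G has pairwise distances greater than t, then ln|Z| ≤ Cw(G)²/t².

The second concerns a random vector Y that may depend on g in any way. If Y takes at most eᵏ values, where k ≥ 1, then

$$\mathbb E\langle g,Y\rangle\le C_1\sqrt{k\,\mathbb E\|Y\|^2} \tag{5}$$

for an absolute constant C₁. This follows from the Cauchy–Schwarz inequality and the bound E max_z⟨g,z⟩² ≤ Ck for eᵏ unit vectors z.

Our first lemma turns a covering bound at one scale into a bound on the width after a contraction. It uses the polynomial proof of Pisier's K-convexity estimate [4, 16].

**Lemma 3.** *Let K be a compact, convex, symmetric subset of the unit ball of ℝⁿ that is covered by at most e^{n/10} balls of radius r₀. Let m ≥ 1 be an integer with 2^{−m} ≤ r₀/4. Then there is a symmetric matrix A with 0 ⪯ A ⪯ I and tr A ≥ n/2 such that*

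$$w(AK)\le 30\,m\,r_0\sqrt n .$$

*Proof.* For measurable φ: ℝⁿ → K, put M_φ = E[φ(g)gᵀ]. Then w(AK) = sup_φ tr(AM_φ). The matrices M_φ form a convex set, and the admissible matrices A form a compact convex set. By the minimax theorem it suffices to find, for each φ, an admissible A with tr(AM) ≤ 30mr₀√n, where M = M_φ.

Expand φ = Σ_j φ_j into its Hermite components of degree j. The linear component is φ₁(g) = Mg. For |s| ≤ 1 and an independent copy g′ of g,

$$U_s\varphi(g):=\mathbb E_{g'}\,\varphi\bigl(sg+\sqrt{1-s^2}\,g'\bigr)=\sum_j s^j\varphi_j(g),$$

and this function takes values in K.

By Bernstein's inequality, every polynomial p of degree at most m satisfies |p′(0)| ≤ 2m max_{|s|≤1/2}|p(s)|. The Hahn–Banach theorem gives a signed measure μ on [−1/2,1/2], of total variation at most 2m, with ∫p dμ = p′(0) for all such p.

Put ψ = ∫U_sφ dμ(s). Then ψ takes values in 2mK, and

$$\psi-\varphi_1=\sum_{j>m}\Bigl(\int s^j\,d\mu\Bigr)\varphi_j .$$

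Each coefficient has absolute value at most m2^{−m} ≤ mr₀/4. The components are orthogonal and E‖φ‖² ≤ 1, so E‖ψ(g) − Mg‖² ≤ (mr₀/4)². By Markov's inequality, with probability at least 15/16 the vector Mg lies in a fixed union of at most e^{n/10} balls of radius 3mr₀.

Let λ = 30mr₀/√n, and suppose that M has q > n/2 singular values that are at least λ. Write g in the basis of right singular vectors. The event that Mg lies in a given ball of radius 3mr₀ implies Σ_{i≤q}(gᵢ − bᵢ)² ≤ n/100 for some fixed numbers bᵢ. Since E exp(−(gᵢ − bᵢ)²/2) ≤ 2^{−1/2}, this event has probability at most e^{n/200}2^{−n/4}. The union of the balls then has probability at most e^{−0.068n} < 15/16, a contradiction.

So at least n/2 singular values are below λ. Let A project onto the span of the corresponding right singular vectors vᵢ. Then tr(AM) = Σᵢ⟨vᵢ,Mvᵢ⟩ ≤ nλ, as required. □

The second lemma applies Maurey's sampling argument at several scales, as is done in entropy estimates for convex hulls [3, 14].

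**Lemma 4.** *Let G be a compact symmetric subset of the unit ball with w(G) ≤ w, and let m ≥ 1 be an integer. Suppose that every subset of G with pairwise distances greater than 2^{−m} has at most eᵏ elements. Then for every R > 0 there is a finite set ℱ ⊂ 2m·conv G with*

$$\ln|\mathcal F|\le Cm^2w^2/R^2+2mk$$

*and the following property. For every z ∈ conv G there is a random F ∈ ℱ with ‖EF − z‖ ≤ 2^{−m} and E‖F − EF‖² ≤ 9R².*

*Proof.* Let Z₀ = {0}. For 1 ≤ j ≤ m, let Z_j be a maximal subset of G with pairwise distances greater than 2^{−j}. By Sudakov's inequality and the assumption, ln|Z_j| ≤ min{Cw²4ʲ, k}.

For h ∈ G, let π_j(h) be a nearest point of Z_j, and put u_j(h) = π_j(h) − π_{j−1}(h). Then ‖u_j(h)‖ ≤ 3·2^{−j} and u_j(h) ∈ 2 conv G. The map u_j takes at most |Z_j||Z_{j−1}| values.

Write z as the mean of a finitely supported distribution on G. For each j, draw t_j = ⌈m4^{−j}/R²⌉ points h_{j,i} from this distribution, all independently, and set

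$$F=\sum_{j=1}^m\frac1{t_j}\sum_{i=1}^{t_j}u_j(h_{j,i}).$$

The expectation telescopes to Eπ_m(h), which is within 2^{−m} of z. The variance is at most Σ_j 9·4^{−j}/t_j ≤ 9R².

Let ℱ consist of all sums of this form, with arbitrary h_{j,i} ∈ G. Then ℱ ⊂ 2m·conv G, and

$$\ln|\mathcal F|\le\sum_{j=1}^m\Bigl(\frac{m4^{-j}}{R^2}+1\Bigr)\,2\min\{Cw^24^j,k\}\le \frac{2Cm^2w^2}{R^2}+2mk. \qquad\square$$

### 3.3 Comparing two margins

We prove the comparison for real-valued classes. It then has an additional term, which measures how many points single base hypotheses can shatter.

**Theorem 5.** *There are absolute constants C and c such that, for every class H of [−1,1]-valued functions closed under negation and all 0 < θ ≤ γ ≤ 1,*

$$V(\theta)\le C\,(\gamma/\theta)^2\,\ln^8(e/\theta)\,\bigl(1+V(\gamma)+\mathrm{fat}_H(c\theta)\bigr).$$

*In particular, (1) holds if H is binary.*

*Proof.* For binary H, fat_H(cθ) is at most the VC dimension of H, which lies between 1 and V(γ). So the second statement follows from the first.

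Put ℓ = ln(e/θ) and U = 1 + V(γ) + fat_H(c₀θ/20). We may assume that U is finite. It suffices to bound the size of an arbitrary finite θ-shattered set. We replace X by this set, which increases none of the dimensions, and keep the value of U.

*Choice of a scale.* The function V is now finite, nonincreasing and left-continuous. Choose τ ∈ [θ,γ] to maximize τ²V(τ), and let n = V(τ). It suffices to prove

$$\tau\sqrt n\le C\gamma\,\ell^4\sqrt U. \tag{6}$$

Let Q = (10C₀ℓ)^{1/2}. If n ≤ Q²U, then (6) is clear. Otherwise

$$V(Q\tau)\le n/Q^2. \tag{7}$$

Indeed, if Qτ ≤ γ, this follows from the choice of τ. If Qτ > γ, then V(Qτ) ≤ V(γ) ≤ U.

Take a τ-shattered set x₁,…,x_n. Let G be the closure of {n^{−1/2}(h(xᵢ))ᵢ : h ∈ H}, and let K = conv G. Then K lies in the unit ball and contains every vector τσ/√n with σ ∈ {±1}ⁿ. Let m be the smallest integer with 2^{−m} ≤ τ/10, so that m ≤ Cℓ and 2^{−m} > θ/20. Put

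$$r_0=Q\tau/c_0,\qquad r=\gamma/c_0,\qquad k=4C_0\ell U .$$

Theorem 2, together with (4) and (7), gives three facts. (A single ball covers K if the radius is at least 1.)

1. K is covered by at most e^{n/10} balls of radius r₀.
2. K is covered by at most eᵏ balls of radius r.
3. Every subset of G with pairwise distances greater than 2^{−m} has at most eᵏ elements.

*Contraction and sampling.* By fact 1 and Lemma 3, there is a contraction A with tr A ≥ n/2 and

$$w(AG)\le w:=30mr_0\sqrt n\le C\ell^{3/2}\tau\sqrt n. \tag{8}$$

Since A is a contraction, facts 2 and 3 also hold for AK and AG. Apply Lemma 4 to AG with

$$R=\frac{\tau\sqrt n}{24C_1\sqrt k}.$$

By (8), w/R ≤ Cℓ^{3/2}√k. The resulting set ℱ ⊂ 2mAK therefore satisfies

$$\ln|\mathcal F|\le C\ell^5k. \tag{9}$$

Draw a standard Gaussian vector g, and put z = τA sign(g)/√n, which lies in AK. Given g, draw F ∈ ℱ as in Lemma 4. We have E⟨g, A sign(g)⟩ = (2/π)^{1/2} tr A and E‖g‖ ≤ √n. Hence

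$$\mathbb E\langle g,F\rangle\ge \sqrt{\frac2\pi}\,\frac{\tau\operatorname{tr}A}{\sqrt n}-2^{-m}\sqrt n\ge\frac{\tau\sqrt n}4. \tag{10}$$

Also, (E‖F‖²)^{1/2} ≤ 2τ + 3R, because ‖z‖ ≤ τ.

*Rounding.* Cover 2mAK by at most eᵏ balls of radius 2mr. Let Y be the center of a ball that contains F, chosen as a function of F. Then Y takes at most eᵏ values. Since τ ≤ r, we have (E‖Y‖²)^{1/2} ≤ 3R + 4mr. The difference F − Y has norm at most 2mr and takes at most |ℱ| values.

Applying (5) to Y and to F − Y, and using (9), we obtain

$$\mathbb E\langle g,F\rangle\le C_1(3R+4mr)\sqrt k+Cmr\sqrt{\ell^5k}\le\frac{\tau\sqrt n}8+C\ell^{7/2}r\sqrt k .$$

Together with (10), this gives τ√n ≤ Cℓ^{7/2}r√k, which is (6). □

The exponent 2 cannot be lowered. Let H consist of the rows of an n×n Hadamard matrix and their negations. Every a ∈ ℝⁿ has max_h⟨h,a⟩ ≥ ‖a‖₂ ≥ ‖a‖₁/√n, so V(n^{−1/2}) = n. On the other hand, considering a random labeling shows that V(γ) ≤ 2 ln(2n)/γ² for every γ.

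We can now compare boosting with the best learner for the same class and the same margin.

**Theorem 6.** *Let H be a binary class closed under negation, with 2 ≤ V(ρ) < ∞. Let 0 < κ ≤ 1, ε ≤ 1/8 and δ ≤ 1/100, and suppose that*

$$N\ge C\,\kappa^{-2}\,\ln^8\!\Bigl(\frac e{\kappa\rho}\Bigr)\,\ln^2\!\Bigl(\frac1\varepsilon\Bigr)\,N^*(\rho,\varepsilon,\delta).$$

*Then for every P ∈ 𝒫_ρ, with probability at least 1−δ, every vote with margin at least κρ has error at most ε. With κ = 1/4, this applies to AdaBoost after any T > 4 ln N/ρ² rounds, for any base learner that returns hypotheses from H with edge at least ρ.*

*Proof.* By Theorem 5, V(κρ/2) ≤ Cκ^{−2} ln⁸(e/(κρ)) V(ρ). Insert this in Lemma 1 with θ = κρ and compare with (3). The last statement follows from (2). □

Thus neither a margin maximizing algorithm nor any other learner improves on the worst-case sample size of AdaBoost by more than a polylogarithmic factor. This factor does not depend on the class or on its VC dimension.

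### 3.4 Confidence-rated hypotheses

The term fat_H(cθ) in Theorem 5 shows where a larger advantage can come from. Single hypotheses must be able to fit many points through small changes in their confidence. In an infinite class, this can happen for arbitrarily many points. Define the *critical margin*

$$\gamma_0(H)=\inf\{\gamma>0: V(\gamma)<\infty\}.$$

We say that an algorithm *learns* 𝒫_ρ if, for a suitable choice of its accuracy parameter or number of rounds, its error tends to zero in probability as N → ∞. The convergence must be uniform over P ∈ 𝒫_ρ and over base learners for H whose edges are at least ρ\*(S).

**Theorem 7.** *Consider classes of [−1,1]-valued functions that are closed under negation.*

*(a) Marginal AdaBoost learns 𝒫_ρ whenever ρ > 2γ₀(H). AdaBoost learns 𝒫_ρ whenever ρ > 4γ₀(H).*

*(b) There are a class H with ρ = 2γ₀(H) > 0 and a distribution P ∈ 𝒫_ρ on which every vote has error 1.*

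*(c) For every β ∈ [2,4) there are a class H, a margin ρ > βγ₀(H) and a distribution P ∈ 𝒫_ρ with the following property. With probability tending to one as N → ∞, AdaBoost with any edge-maximizing base learner has error at least 1/3 after every number of rounds.*

*Proof.* (a) In both cases the algorithm reaches a fixed margin θ > 2γ₀(H), by [17, Theorem 4] and by (2) respectively. Then V(θ/2) is finite, and Lemma 1 applies.

(b) Let X = [0,1], and let H consist of the functions ±ρ·1_E for finite sets E. Any two values of a vote differ by at most ρ, and half differences of hypotheses ρ/2-shatter every finite set. So γ₀(H) = ρ/2. Let x be uniform and y = 1. Every sample has margin ρ, but every vote vanishes almost everywhere.

(c) Fix 0 < a ≤ 1/4, and put Δ = a(1+a) and ρ = 2a/(1+2a). Note that a < Δ < 2a. Let X = {±1}×[0,1]. For j ∈ {±1} and finite E ⊂ [0,1], define

$$h_{j,E}(s,u)=s\,\bigl(b_{j,s}-\Delta\,\mathbf 1[u\notin E]\bigr),\qquad b_{j,s}=\begin{cases}1&\text{if }s=j,\\-1+2a&\text{if }s\ne j.\end{cases}$$

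Let H consist of these functions, the function h₀(s,u) = ρs, and their negations.

For fixed s, any two values of a vote differ by at most Δ. Hence V(γ) ≤ 2 for γ > Δ/2. Half differences show that V(Δ/2) = ∞. So γ₀(H) = Δ/2, and

$$\rho/\gamma_0(H)=\frac4{(1+a)(1+2a)}>\beta$$

if a is small enough. We take y = s, with u uniform and independent of s. The hypothesis h₀ shows that P ∈ 𝒫_ρ. The probabilities of the two labels are chosen below.

Call h_{j,E} *complete* if E contains all training values of u. On the sample, the margins of h_{j,E} are at most those of a complete hypothesis with index j, with equality everywhere only if h_{j,E} is complete. The margins of −h_{j,E} are strictly below those of a complete hypothesis with index −j, since Δ < 2a. An edge-maximizing base learner therefore returns either h₀ or a complete hypothesis.

Suppose that the total weight of one label is eᶻ times that of the other, with z > 0. The best complete hypothesis favors the heavier label and has edge

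$$\hat\gamma(z)=a+(1-a)\tanh(z/2).$$

If it is chosen, the logarithm of the weight ratio in favor of the other label becomes

$$\Psi(z)=2(1-a)\operatorname{artanh}\hat\gamma(z)-z .$$

Differentiation gives Ψ′(z) = −2a/(1+γ̂(z)), which lies in (−1,0) for z ≥ 0. Moreover, 0 < Ψ(0) ≤ 2a. So Ψ has a fixed point z\* ∈ (0,2a], and it maps every sufficiently small interval centered at z\* into itself.

Put α = artanh γ̂(z\*), so that z\* = (1−a)α. By concavity of tanh on [0,∞),

$$\hat\gamma(z^*)=a+(1-a)\tanh\frac{(1-a)\alpha}2\ \ge\ a+\frac{(1-a)^2}2\,\hat\gamma(z^*).$$

It follows that γ̂(z\*) ≥ 2a/(1+2a−a²) > ρ. Choose an invariant interval J ⊂ (0,∞), centered at z\*, on which γ̂ > ρ.

Now let P(s=1)/P(s=−1) = e^{z\*}. Since z\* ≤ 1/2, both labels have probability greater than 1/3. With probability tending to one, the initial value of z lies in J. In that case AdaBoost alternates between complete hypotheses forever and never receives h₀.

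Outside a finite set, any vote of complete hypotheses has a constant margin on each of the two labels. These two margins sum to 2a − 2Δ < 0. Hence almost all examples of at least one label are misclassified. □

By (a), Marginal AdaBoost learns the whole family 𝒫_ρ in (c). For confidence-rated hypotheses, the factor of two in the margin can therefore decide whether boosting learns at all.

## 4 An Illustration with Few Informative Dimensions

Theorem 6 compares worst cases over 𝒫_ρ. On a particular distribution, margin maximization can do much better than AdaBoost even with binary hypotheses. As in the experiment of [17], our example is separable by a few of its many features. Unlike the nuisance features in that experiment, the remaining features here depend on the label.

Draw independently a uniform label y, a uniform index l ∈ {1,2,3,4}, and a *type* i ∈ {1,2,3} with probabilities 1/5, 3/10 and 1/2. We call the 24 values of (y,l,i) *cells*. The learner sees 4+3D binary features.

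- There are four *informative* features. The k-th equals −y if l = k, and y otherwise. Their average has margin 1/2 on every example.
- There are three groups of D *distracting* features. A feature in group j equals −y if i = j. If i ≠ j, it equals +1 on positive examples and an independent uniform sign on negative examples.

The base class consists of the features and their negations, that is, the nonconstant decision stumps.

**Theorem 8.** *Let D ≥ 4ᴺ. With probability at least 1 − Ce^{−cN} over a sample of size N, the following hold.*

*(a) ρ\*(S) = 1/2, and every vote with margin at least 0.47 has error zero.*

*(b) AdaBoost with any edge-maximizing base learner has error at least 1/4 after every number of rounds.*

*Part (a) holds for every D.*

*Proof.* Fix a small absolute constant η > 0. With probability at least 1 − Ce^{−cN}, all cell frequencies are within η of their probabilities. In particular, no cell is empty.

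(a) Pick one training example from each cell and weight these equally. The informative features have edge 1/2, and their negations have edge −1/2. A distracting feature is wrong on an entire type, so its edge is at most 1/3. Its negation is wrong on the positive examples of the other two types, so that edge is also at most 1/3.

A vote that puts total weight λ on distracting features and their negations therefore has margin at most 1/2 − λ/6. This shows that ρ\*(S) = 1/2, and that a margin of 0.47 forces λ ≤ 0.18. The informative features are constant on each cell. So the margin at a new example differs by at most 2λ from that at a training example in the same cell. It is at least 0.47 − 0.36 > 0.

(b) Call a feature in group j *lucky* if it is correct on all training examples of the other two types. Given the cells of the examples, the features of a group are lucky independently, each with probability at least 2^{−N}. So all three groups contain a lucky feature, except with probability at most 3exp(−2ᴺ).

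We claim that AdaBoost always receives a lucky feature from the group of the lightest type. As long as this happens, the weights are constant within each type. If the type weights are p ≤ q ≤ 1−p−q, the update changes them to

$$\frac12,\qquad \frac q{2(1-p)},\qquad\frac{1-p-q}{2(1-p)}.$$

The smallest weight is 1/5 + O(η) in the first round and 3/16 + O(η) in the second. From then on it evolves by p ↦ (1/2−p)/(2(1−p)), which maps [0.18, 0.21] into itself. A lucky feature for the lightest type thus has edge at least 0.58, and no distracting feature of another kind has an edge as large.

The informative features and their negations have edge at most 1/2 + O(η). The negation of a feature in group j has edge at most the weight of type j plus O(η), which is also at most 1/2 + O(η). For small η, the claim follows by induction.

So AdaBoost's vote is always a convex combination of distracting features. On a new negative example, the features of one group equal +1 and the others are independent uniform signs. The vote is therefore nonnegative with probability at least 1/2, and its error is at least 1/4. □

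The periodic behavior in this proof is the three-cycle found by Rudin, Daubechies and Schapire [20]. For fixed error and confidence, Marginal AdaBoost needs a number of examples that is independent of D, while AdaBoost still fails with ⌊log₄ D⌋ examples when D is large. By Lemma 1, O(log D) examples suffice for AdaBoost, so the gap has the largest possible order.

## 5 Conclusion

For a binary base class closed under negation, and in the worst case over distributions with a given margin, a constant fraction of that margin is nearly as good as anything a learner can do. In particular, AdaBoost is within polylogarithmic factors of optimal for each such class. Maximizing the margin can still bring an unbounded advantage, either on a particular distribution or with confidence-rated hypotheses. In both of our examples, AdaBoost keeps choosing hypotheses whose edges come from fitting the sample, and these cannot be combined to reach the maximum margin.

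We have not tried to optimize the power of the logarithm in Theorem 5, and we do not know whether a logarithm is needed at all.
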